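# LEARNING CURVES OF SINGULAR MODELS WHEN CURRENT AND FUTURE OBSERVATIONS HAVE DIFFERENT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the Kullback–Leibler risk of Bayesian prediction of $M$ future observations from $N$ current ones. The two i.i.d. samples follow different, possibly singular, models with a common parameter. We assume real analytic models on a compact parameter set, an exponential moment condition, and a prior density bounded above and below. For $M$ of order $N^s$ with $s>0$, we determine the risk up to a bounded term. For short horizons, including fixed $M$, the risk can decay polynomially, and we give a variational formula for the exponent, valid for all but finitely many $s>0$. The formula is exact for the worst of finitely many small perturbations of any prior. For each individual prior and $M\ge2$, it gives the exponent within a factor of two. In contrast with Watanabe's theory for identical distributions, the exponent is not determined by the singularities of the Kullback–Leibler functions. In a regression model that is polynomial in its parameter, it equals $\sqrt2/3$ for a balanced design and varies continuously with the design proportions.

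*Key words and phrases:* Bayesian prediction, covariate shift, moderate deviations, real log canonical threshold, singular learning theory.

## 1. Introduction

Let $x^{(N)}=(x_1,\dots,x_N)$ be current observations drawn independently from $p_{\theta^*}$, and let $y^{(M)}=(y_1,\dots,y_M)$ be future observations drawn independently from $q_{\theta^*}$. The two samples are independent. The families $\{p_\theta\}$ and $\{q_\theta\}$ share a parameter $\theta\in\Theta\subset\mathbb R^d$ of fixed dimension, and may otherwise be unrelated. For a prior $\pi$ with posterior $\Pi$ given $x^{(N)}$, the Kullback–Leibler risk of the Bayesian predictive distribution is

$$R_\pi(N,M)=\mathrm E\log\frac{\prod_{j=1}^M q_{\theta^*}(y_j)}{\int\prod_{j=1}^M q_\theta(y_j)\,\Pi(d\theta)}.$$

We call $M$ the horizon.

A neural network trained on one range of inputs and used on another is an example. So is a low-rank matrix of which some entries are observed and others are predicted. These models are singular: the Fisher information degenerates, and the current observations may fail to identify even the future distribution.

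For regular models and $M$ proportional to $N$, Yano and Komaki (2017) showed that the risk of a correct model is $\frac12\log(|g+\tilde g|/|g|)+o(1)$, where $g$ and $\tilde g$ are the information matrices of the two samples. They also treated local misspecification, compared the risk with that of a plug-in distribution, and derived a model selection criterion. Komaki (2015) treated $M=1$. These results need $g$ to be invertible.

For singular models with $p_\theta=q_\theta$, Watanabe (2001, 2009) showed that $R_\pi(N,1)=\lambda/N+o(1/N)$. The real log canonical threshold $\lambda$ is rational, and it is unchanged if the Kullback–Leibler function is replaced by a comparable one. It has been studied for reduced rank regression (Aoyagi and Watanabe (2005)) and low-rank adaptation (Ferry, Monod and Yano (2026)), among other models. Yamazaki et al. (2007) considered the Bayesian generalization error under distribution shift. Their bound in terms of the unshifted error involves the maximal ratio of the input densities, and so does not cover extrapolation. To our knowledge, the rate for a general pair of singular models has not been determined.

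First, for analytic models satisfying Assumption A below and $M\asymp N^s$ with $s>0$, we determine the risk up to $O(1)$ by a mixed threshold of the two models. This part follows Watanabe's method, with linear programs for monomial volumes as in Lin (2017). Thresholds of several functions are familiar in complex geometry (Libgober and Mustață (2011)).

Second, we treat the horizons at which the risk tends to zero, where an $O(1)$ expansion says nothing. This is our main result. Under the same assumption, and apart from finitely many $s>0$, we find the exponent of decay for the worst of finitely many small perturbations of any prior. For $M\ge2$ we also give sharp two-sided bounds for every prior. The exponent can be governed by rare samples that move the posterior from one singularity to another. It then depends on the angles between the singularities, and it can be irrational.

Section 2 gives the expansion of the risk, and Section 3 gives the exponents. Section 4 works out two examples. The main proofs are in the Appendix.

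## 2. The risk at polynomial horizons

Write $p_*=p_{\theta^*}$, $q_*=q_{\theta^*}$, and

$$\ell(x,\theta)=\log\frac{p_\theta(x)}{p_*(x)},\quad \tilde\ell(y,\theta)=\log\frac{q_\theta(y)}{q_*(y)},\quad K=-\mathrm E\ell,\quad \tilde K=-\mathrm E\tilde\ell .$$

Expectations are under $p_*$ and $q_*$ unless indicated. The symbol $\asymp$ means equality up to positive constant factors.

**Assumption A.**

1. $\Theta=\{\theta\in U:\varphi_1(\theta)\ge0,\dots,\varphi_r(\theta)\ge0\}$, where $U$ is open and connected and the $\varphi_i$ are analytic and not identically zero. The set $\Theta$ is compact, is the closure of its interior, and contains $\theta^*$. Neither family is constant in $\theta$.
2. The $p_\theta$ have a common support, and $\ell$ extends to $U$. Near each $\theta_0\in U$, $\ell(x,\theta)=\sum_n c_n(x)(\theta-\theta_0)^n$, with $\sum_n|c_n(x)|\rho^{|n|}\le B(x)$ for some $\rho>0$ and some $B$ such that $\mathrm Ee^{tB}<\infty$ for all $t$. The same holds for $q_\theta$ and $\tilde\ell$.
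3. A prior means a probability density on $\Theta$ that is bounded above and away from zero.

Condition 2 covers Gaussian regression with known variance and softmax classification, when the network is analytic and the inputs are bounded. The two input distributions may be mutually singular.

By resolution of singularities (Lemma A1), $\Theta$ is the union of the images of finitely many analytic maps $\Phi$ on $[0,1]^d$, called *charts*. Each chart has nonnegative integer vectors $a,b$ and a positive integer vector $h$ such that, at $\theta=\Phi(w)$,

$$\ell=w^af(x,w),\quad K=w^{2a}\kappa(w),\quad \tilde\ell=w^b\tilde f(y,w),\quad \tilde K=w^{2b}\tilde\kappa(w).\tag{2.1}$$

The functions $\kappa$ and $\tilde\kappa$ are continuous and positive. For all $u\ge0$,

$$\int_\Theta u\,d\pi\asymp\sum_{\text{charts}}\int_{[0,1]^d}u(\Phi(w))\prod_iw_i^{h_i-1}\,dw.\tag{2.2}$$

A *scale* is a chart together with a vector $v\in[0,\infty)^d$. It describes the points with $w_i\approx N^{-v_i}$. Put

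$$A(v)=h\cdot v,\qquad k(v)=2a\cdot v,\qquad \tilde k(v)=2b\cdot v .$$

These points have prior mass about $N^{-A(v)}$, and on them $K\approx N^{-k(v)}$ and $\tilde K\approx N^{-\tilde k(v)}$. Let $V$ be the set of scales with $k(v)\ge1$. From now on, $v$ ranges over $V$ unless stated otherwise. For $s\ge0$, define

$$\lambda(s)=\min\{A(v):\tilde k(v)\ge s\}.$$

This is one linear program for each chart, and it is feasible in every chart whose image contains $\theta^*$. Let $m(s)-1$ be the largest dimension, within one chart, of the set of feasible scales attaining $\lambda(s)$.

The numbers $\lambda=\lambda(0)$ and $m(0)$ are the usual threshold and multiplicity of $K$. By Lemma A2, $\lambda(s)$ and $m(s)$ do not depend on the charts, and they depend on $K$ and $\tilde K$ only up to constant factors.

**Theorem 1.** *Under Assumption A, if $M\asymp N^s$ with $s>0$, then for every prior*

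$$R_\pi(N,M)=\{\lambda(s)-\lambda(0)\}\log N-\{m(s)-m(0)\}\log\log N+O(1).\tag{2.3}$$

*The same expansion holds if the true densities are $p^\circ$ and $q^\circ$, possibly outside the model and depending on $N$, provided that $N\chi^2(p^\circ\|p_*)+M\chi^2(q^\circ\|q_*)=O(1)$.*

See the Appendix for the proof.

**Remark 1.** For $M\asymp N$, the pair $(\lambda(1),m(1))$ is the threshold and multiplicity of $K+\tilde K$. The risk is therefore bounded, of order $\log\log N$, or of order $\log N$. Regular models fall in the first case, where Yano and Komaki (2017) identify the bounded term. Section 4.1 exhibits the other two cases.

## 3. Learning exponents at short horizons

The triples $(a,b,h)$ do not suffice for short horizons. We also need the directions in which $p_\theta$ approaches $p_*$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(p_*)$. For a scale with $k(v)=1$, define the set of unit scores

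$$\mathcal E_v=\left\{\frac{f(\cdot,w)}{\|f(\cdot,w)\|}:\ w\in[0,1]^d,\ w_i=0\text{ whenever }v_i>0\right\}.$$

For $z\in L^2(p_*)$, put $\sigma_v(z)=\frac12\max_{e\in\mathcal E_v}\langle z,e\rangle_+^2$. For $k(v)>1$, put $\sigma_v(z)=0$. Define

$$D_v(z)=A(v)-\sigma_v(z)-\inf_{u\in V}\{A(u)-\sigma_u(z)\},\qquad \tau(v)=\inf_z\left\{\tfrac12\|z\|^2+2D_v(z)\right\}.$$

These quantities have a simple meaning. The current sample deviates by $z\sqrt{\log N}$ with probability about $N^{-\|z\|^2/2}$. When it does, the scale $v$ has posterior mass about $N^{-D_v(z)}$. Thus $\tau(v)$ is the exponent of the second moment of that mass.

Since $0\le\sigma_v(z)\le\|z\|^2/2$, we have $\frac12\|z\|^2+D_v(z)\ge A(v)-\lambda$, with equality at $z=0$. As $D_v\ge0$, it follows that

$$\inf_z\left\{\tfrac12\|z\|^2+D_v(z)\right\}=A(v)-\lambda,\qquad A(v)-\lambda\le\tau(v)\le2\{A(v)-\lambda\}.\tag{3.1}$$

For $i=1,2$, with $\inf\emptyset=\infty$, define

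$$\alpha_i(s)=\min\left[\inf_{\tilde k(v)<s}\{A(v)-\lambda\},\ \inf_{\tilde k(v)\ge s}\left\{\tau(v)+i\,(\tilde k(v)-s)\right\}\right].\tag{3.2}$$

Then $\alpha_1\le\alpha_2\le2\alpha_1$. Call $s>0$ *exceptional* if it is the minimum of $\tilde k$ over the part of $V$ in some chart. There are finitely many exceptional values.

We distinguish two special cases.

- The future model is *one-sided* if some bounded function $e(y)$ has $\mathrm E_{q_*}e=0$ and $\mathrm E_{q_\theta}e\ge c\tilde K(\theta)^{1/2}$ for all $\theta\in\Theta$, with $c>0$.
- The problem is *symmetric* if $q_\theta=\mathcal N(\mu(\theta),I)$ with $\mu(\theta^*)=0$, and some measurable involution $\iota$ of $\Theta$ preserves $\pi$ and satisfies $p_{\iota\theta}=p_\theta$ and $\mu(\iota\theta)=-\mu(\theta)$.

**Theorem 2.** *Suppose that Assumption A holds. Let $M$ be fixed and $s=0$, or let $M\asymp N^s$ with $s>0$ not exceptional.*

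*(i) For every prior, $R_\pi(N,M)\le N^{-\alpha_1(s)+o(1)}$. If $M\ge2$, then also $R_\pi(N,M)\ge N^{-\alpha_2(s)-o(1)}$.*

*(ii) There are functions $\psi_1,\dots,\psi_J$ on $\Theta$ with the following property. For any prior $\pi_0$ and any $\epsilon\in(0,1)$, the priors $\pi_j\propto(1+\epsilon\operatorname{sign}\psi_j)\pi_0$ satisfy*

$$\max_{0\le j\le J}R_{\pi_j}(N,M)=N^{-\alpha_1(s)+o(1)}.$$

*(iii) If the future model is one-sided, then $R_\pi(N,M)=N^{-\alpha_1(s)+o(1)}$ for every prior.*

*(iv) If the problem is symmetric and $M\ge2$, then $R_\pi(N,M)=N^{-\alpha_2(s)+o(1)}$.*

*All the lower bounds hold at exceptional $s$ as well.*

See the Appendix for the proof.

**Remark 2.** By (ii), $\alpha_1(s)$ is the best exponent that is stable under uniformly small relative changes of the prior. If $\tilde K\asymp K$, then $\alpha_1(0)=1$, in agreement with Watanabe's rate.

**Remark 3.** The gap in (i) cannot be closed without further information on the prior. Take $p_\theta=\mathcal N(\theta^2,1)$ and $q_\theta=\mathcal N(\theta,1)$ on $[-1,1]$, with $\theta^*=0$. Then $\alpha_1(0)=1/2$ and $\alpha_2(0)=1$. By (iv), an even prior has exponent $1$ for fixed $M\ge2$. By (ii), an arbitrarily small perturbation destroys this rate.

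**Remark 4.** Call a scale *dominant* if $A(v)=\lambda$. Let $s_0\le s_1$ be the smallest and largest values of $\tilde k$ on the dominant scales. For every prior and $M\asymp N^s$ with $s>0$, there are three phases:

- If $s<s_0$, the risk decays polynomially.
- If $s_0\le s\le s_1$, it lies between $N^{-o(1)}$ and $O(\log\log N)$.
- If $s>s_1$, it is of order $\log N$.

Indeed, for $s<s_0$, (3.1) and compactness give $\alpha_1(s)\ge\min_v\{A(v)-\lambda+(\tilde k(v)-s)_+\}>0$. Exceptional values are covered because the risk is nondecreasing in $M$. For $s\ge s_0$ we have $\alpha_2(s)=0$. Finally, $\lambda(s)>\lambda$ exactly when $s>s_1$.

We next make a comparison with a plug-in distribution. The maximum likelihood estimator need not be unique here, so we plug in a draw from the posterior. Put

$$\gamma=\min_v\{A(v)-\lambda+\tilde k(v)\}.$$

**Theorem 3.** *Under Assumption A, the plug-in distribution based on a posterior draw has risk $MN^{-\gamma+o(1)}$, for every prior. The number $\gamma$ is rational and depends on $K$ and $\tilde K$ only up to constant factors. Moreover,*

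$$\gamma\le\alpha_1(0)\le\alpha_2(0)\le2\gamma.$$

*Proof.* The risk equals $M\,\mathrm E\int\tilde K\,d\Pi$. Lemmas A3 and A4 give the exponent $\inf_{v,z}\{\frac12\|z\|^2+D_v(z)+\tilde k(v)\}$ for the expectation, and this equals $\gamma$ by (3.1).

The linear programs have integer data, so $\gamma$ is rational. The proof of Lemma A2, with $h+2b$ in place of $h$, shows that the average of $\tilde K$ over $\{K\le1/N\}$ is $N^{-\gamma+o(1)}$. This gives the invariance. The inequalities follow from (3.1) and (3.2). □

**Remark 5.** Suppose that every score in every $\mathcal E_v$ also belongs to $\mathcal E_u$ for some dominant $u$. Then $D_v(z)\ge A(v)-\lambda$ for all $z$, so $\tau(v)=2\{A(v)-\lambda\}$. In this case the numbers $\alpha_i(0)$ are values of linear programs and are rational. Section 4.2 shows what can happen otherwise.

## 4. Examples

### 4.1. Completion of a rank-one matrix

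Assign a parameter $\theta_i\in[-1,1]$ to each row and each column of a matrix, and let the $(i,j)$ entry be $\theta_i\theta_j$. Let $E$ and $\tilde E$ be nonempty sets of entries, regarded as edge sets of a bipartite graph. A current observation consists of the entries in $E$ with independent standard Gaussian noise. A future observation is defined in the same way from $\tilde E$. Let $\theta^*=0$.

Here $K\asymp\max_E\theta_i^2\theta_j^2$, and similarly for $\tilde K$. Substituting $|\theta_i|=N^{-v_i}$ and using (A.3) gives

$$\lambda(s)=\min\Big\{\sum_iv_i:\ v\ge0,\ \ 2(v_i+v_j)\ge1\text{ on }E,\ \ 2(v_i+v_j)\ge s\text{ on }\tilde E\Big\},$$

and $m(s)-1$ is the dimension of the optimal face. By linear programming duality, $2\lambda(s)$ is the largest weight of a matching in which edges of $E$ weigh $1$ and edges of $\tilde E$ weigh $s$. A shared edge takes the larger weight. Writing $\nu$ for the matching number, we obtain

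$$R_\pi(N,N)=\tfrac12\{\nu(E\cup\tilde E)-\nu(E)\}\log N+O(\log\log N).$$

For a $2\times2$ matrix with three entries observed and the fourth predicted, both matching numbers are $2$. The optimal face is a triangle for $s=0$ and a segment for $s=1$. Hence $R_\pi(N,N)=\log\log N+O(1)$.

### 4.2. A regression model with an irrational exponent

Let $\Theta=[-1,2]$ and $\theta^*=0$. A current observation is $(t,x)$, where $t=0$ with probability $\omega\in(0,1)$, $t=1$ otherwise, and

$$x\mid t\sim\mathcal N\big(\theta^{3+t}(1-\theta),\,1\big).$$

A future observation is $y\sim\mathcal N(\theta^2,1)$. For every $\omega$, we have $K\asymp\theta^6(1-\theta)^2$ and $\tilde K\asymp\theta^4$. Thus $\lambda(s)$, $m(s)$ and $\gamma$ do not depend on $\omega$.

**Theorem 4.** *In this model, $\gamma=1/3$. For every prior and every fixed $M\ge1$,*

$$R_\pi(N,M)=N^{-\alpha+o(1)},\qquad\alpha=\min\left\{\frac23,\ \frac1{3\sqrt{1-\omega}}\right\}.$$

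*In particular, $\alpha=\sqrt2/3$ when $\omega=1/2$, and $\alpha$ takes every value in $(\gamma,2\gamma]$ as $\omega$ varies.*

*Proof.* The choice $e(y)=\operatorname{sign}y$ shows that the future model is one-sided, so $\alpha=\alpha_1(0)$. Only the charts on either side of $0$ and of $1$ contribute to $V$.

At $\theta=0$, we have $(a,b,h)=(3,2,1)$. The scales are $v\ge1/6$, with $A=v$ and $\tilde k=4v$. The unit scores are $\pm e_0$, where $e_0=x\,1\{t=0\}/\sqrt\omega$.

At $\theta=1$, we have $(a,b,h)=(1,0,1)$. The scales are $v\ge1/2$, with $A=v$ and $\tilde k=0$. The unit scores are $\pm e_1$, where $e_1=x$.

Hence $\lambda=1/6$ and $\gamma=1/3$. The scales at $0$ contribute $\inf(\tau+\tilde k)=2/3$ to (3.2). The smallest value of $D_v(z)$ over the scales at $1$ is

$$\Big(\tfrac13-\tfrac12\{\langle z,e_1\rangle^2-\langle z,e_0\rangle^2\}\Big)_+ .$$

Since $\langle e_0,e_1\rangle=\sqrt\omega$, the quadratic form in braces has largest eigenvalue $\sqrt{1-\omega}$. Putting $\rho=\|z\|^2/2$, we find that these scales contribute

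$$\min_{\rho\ge0}\left\{\rho+2\left(\tfrac13-\rho\sqrt{1-\omega}\right)_+\right\}=\min\left\{\frac23,\ \frac1{3\sqrt{1-\omega}}\right\}.\qquad\square$$

Thus a bounded reweighting of the current inputs can change the exponent, although it changes neither Kullback–Leibler function by more than a constant factor.

## 5. Discussion and Conclusion

Under Assumption A, the long-horizon risk is determined up to $O(1)$ by the singularities of $K$ and $\tilde K$. So is the exponent of the plug-in distribution based on a posterior draw. The short-horizon exponent of the Bayesian predictive distribution is not. Averaging over the posterior squares the contribution of a small misleading mass, and the second moment of that mass can be dominated by rare samples.

Several questions remain. For an individual prior outside the one-sided and symmetric cases, we have only the bounds in Theorem 2(i). We have not identified the $N^{o(1)}$ factors, the exponents at exceptional horizons, or the bounded term in (2.3).

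We have also not constructed an information criterion. No consistent one exists in full generality: in Section 4.2, the values $\theta^*=0$ and $\theta^*=1$ give the same current distribution and very different risks. For choosing among finitely many models, however, the equally weighted average of their predictive distributions attains the smallest of the expansions (2.3), because its risk exceeds the best risk by at most the logarithm of their number.

## Appendix

Lemmas A1 and A2 prove Theorem 1. For Theorem 2, Lemma A3 describes the posterior under a moderate deviation, Lemma A4 averages over deviations, and Lemma A5 converts posterior masses into predictive loss.

Constants $C$ do not depend on $N$. The symbol $\delta_N$ denotes a deterministic quantity that is $O(N^{-L})$ for every $L$. We write $\mathrm E_\Pi[u;F]=\int_Fu\,d\Pi$.

**Lemma A1.** *There are finitely many charts satisfying (2.1) and (2.2). In each chart, $f(x,w)=\sum_nf_n(x)w^n$ with $\sum_n|f_n|2^{|n|}\le B$, where $B$ has all exponential moments. Moreover, $\|f(\cdot,w)\|>0$, $\mathrm Ef=-w^a\kappa$, and $\kappa=\|f\|^2/2$ wherever $w^a=0$. The same holds for $\tilde f$.*

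*Proof.* We use the following form of resolution of singularities (Hironaka (1964); Atiyah (1970); Watanabe (2009), Chapter 2). Given finitely many nonzero analytic functions, each point of $U$ has a neighborhood that is the image of an analytic manifold under a proper analytic map. The map is an isomorphism off the zero set of their product. Each point of the manifold is the origin of coordinates in which every one of the functions, and the Jacobian, is a monomial times a nonvanishing analytic function.

Apply this to $\mathrm E\ell^2$, $\mathrm E\tilde\ell^2$ and the $\varphi_i$. By properness and compactness, finitely many small coordinate cubes suffice to cover $\Theta$. Divide each cube into orthants, and keep those in whose interior all $\varphi_i$ are positive. Their closed images lie in $\Theta$ and cover a dense subset, hence all of $\Theta$. The map is injective on the interior of each orthant. Rescaling the orthants to $[0,1]^d$ gives (2.2).

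On a small cube, $\ell(x,\Phi(w))$ is again a power series with an envelope as in Assumption A, and $\|\ell\|\asymp|w^a|$. For each $z\in L^2(p_*)$, the scalar series $\langle z,\ell\rangle$ is $O(|w^a|)$, so it is divisible by $w^a$. Therefore the coefficients of the monomials not divisible by $w^a$ vanish almost everywhere. This gives $\ell=w^af$ with $\|f\|>0$, and the stated envelope after shrinking the cubes.

Since $\mathrm Ee^\ell=1$, we have $K=\mathrm E(e^\ell-1-\ell)=w^{2a}\kappa$, where

$$\kappa=\mathrm E\big[f^2\,\phi(w^af)\big],\qquad\phi(u)=(e^u-1-u)/u^2>0,\qquad\phi(0)=1/2.$$

Dominated convergence shows that $\kappa$ is continuous. Finally, $K=-\mathrm E\ell$ gives $\mathrm Ef=-w^a\kappa$. □

Let $L_N(\theta)$ and $\tilde L_M(\theta)$ be the likelihood ratios of the two samples relative to $\theta^*$. Put $\xi_N(w)=N^{-1/2}\sum_i\{f(x_i,w)-\mathrm Ef(\cdot,w)\}$, and define $\tilde\xi_M$ in the same way. Then

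$$\log L_N=\sqrt N\,w^a\xi_N(w)-Nw^{2a}\kappa(w),\tag{A.1}$$

and similarly for $\tilde L_M$. We regard $\xi_N$ as an element of the Banach space $\mathbb B$ of continuous functions on the disjoint union of the charts. Its $n$th Taylor coefficient has $L^4$ norm at most $C2^{-|n|}$. Minkowski's inequality therefore gives

$$\sup_N\mathrm E\|\xi_N\|_\infty^4<\infty,\qquad\sup_M\mathrm E\|\tilde\xi_M\|_\infty^4<\infty.\tag{A.2}$$

**Lemma A2.** *Let $M\asymp N^s$ with $s>0$, or let $M=0$ and $s=0$. For every $c>0$,*

$$\int e^{-c(NK+M\tilde K)}d\pi\asymp\pi(NK\le1,\ M\tilde K\le1)\asymp N^{-\lambda(s)}(\log N)^{m(s)-1}.$$

*Proof.* Suppose that $s>0$. A chart with $a=0$ or $b=0$ contributes $\delta_N$. In any other chart, let $W(t)$ be the measure, as in (2.2), of $\{Nw^{2a}\le t,\ N^sw^{2b}\le t\}$. The map $w\mapsto w/\sqrt t$ shows that $W(tt')\le t^{|h|/2}W(t')$ for $t\ge1$ and $t'>0$. Hence the chart contributes an amount of order $W(1)$ to each of the first two quantities.

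Substitute $w_i=N^{-v_i}$. Let $P=\{v\ge0:k(v)\ge1,\ \tilde k(v)\ge s\}$, let $A_0=\min_PA$, and let $F$ be the compact face on which this minimum is attained. We claim that

$$W(1)=(\log N)^d\int_PN^{-A(v)}dv\asymp N^{-A_0}(\log N)^{\dim F}.\tag{A.3}$$

For $0<\eta\le1$, the set $\{v\in P:A(v)\le A_0+\eta\}$ lies within distance $C\eta$ of $F$, by the error bound of Hoffman (1952) for linear inequalities. It contains $(1-c'\eta)F+c'\eta P_0$, for a fixed ball $P_0\subset P$ and a small $c'>0$. Its volume is therefore of order $\eta^{d-\dim F}$. For $\eta>1$, its volume is at most $C\eta^d$. Integration over $\eta$ proves (A.3), and we sum over the charts.

For $M=0$, omit the second constraint throughout. □

*Proof of Theorem 1.* Put $Z_{N,M}=\int L_N\tilde L_M\,d\pi$ and $T=\|\xi_N\|_\infty^2+\|\tilde\xi_M\|_\infty^2$. By (A.1),

$$-CT-2(NK+M\tilde K)\le\log(L_N\tilde L_M)\le CT-\tfrac12(NK+M\tilde K).$$

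Lemma A2 yields

$$\big|\log Z_{N,M}+\lambda(s)\log N-\{m(s)-1\}\log\log N\big|\le C(1+T).$$

The same bound holds for $Z_{N,0}$ with $s=0$. Since $R_\pi=\mathrm E(\log Z_{N,0}-\log Z_{N,M})$, (A.2) gives (2.3).

Under $p^\circ$ and $q^\circ$, the risk has the additional term $M\,\mathrm{KL}(q^\circ\|q_*)=O(1)$. The density of the true joint law with respect to $p_*^N\times q_*^M$ is bounded in $L^2$. By the Cauchy–Schwarz inequality and (A.2), $T$ still has bounded expectation. □

Put $\zeta_N=\xi_N/\sqrt{\log N}$. For $z\in L^2(p_*)$, put $\zeta^z(w)=\langle z,f(\cdot,w)-\mathrm Ef(\cdot,w)\rangle$. For a scale $v$ and $\eta>0$, put

$$B_{v,\eta}=\{\theta:N^{-\tilde k(v)-\eta}\le\tilde K(\theta)\le N^{-\tilde k(v)+\eta}\}.$$

**Lemma A3.** *Consider any sequence of current data sets with $N\to\infty$ and $\zeta_N\to\zeta^z$ in $\mathbb B$. For fixed $\beta,t\ge0$, $C,\eta>0$ and $v\in V$,*

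$$\mathrm E_\Pi[\tilde K^\beta;\tilde K\le CN^{-t}]\le N^{-\inf\{D_u(z)+\beta\tilde k(u):\ \tilde k(u)\ge t\}+o(1)},\tag{A.4}$$

$$\Pi(\tilde K\ge N^{-t}/C)\le N^{-\inf\{D_u(z):\ \tilde k(u)\le t\}+o(1)},\tag{A.5}$$

$$\Pi(B_{v,\eta})\ge N^{-D_v(z)-o(1)}.\tag{A.6}$$

*The infima are over $u\in V$. An infinite infimum means decay faster than every power of $N$.*

*Proof.* We prove the bounds with $L_N\,d\pi$ in place of $d\Pi$ and $A-\sigma(z)$ in place of $D(z)$. They then show that $\int L_N\,d\pi=N^{-\inf_u\{A(u)-\sigma_u(z)\}+o(1)}$, and division gives the lemma.

With $r=w^a\sqrt{N/\log N}$, (A.1) becomes

$$\frac{\log L_N}{\log N}=r\zeta_N(w)-r^2\kappa(w)\le\frac{\zeta_N(w)_+^2}{4\kappa(w)}.\tag{A.7}$$

If $k(u)=1$, then $w^a=0$ on the face that defines $\mathcal E_u$. By Lemma A1, the maximum of $\zeta^z(w)_+^2/\{4\kappa(w)\}$ over that face is $\sigma_u(z)$.

For the upper bounds, substitute $w_i=N^{-u_i}$ with $u\in[0,\infty)^d$. The measure in (2.2) becomes $(\log N)^dN^{-A(u)}du$. By (A.7), $L_N$ is bounded by a fixed power of $N$. The region $A(u)>L$ therefore contributes at most an arbitrarily high negative power of $N$ when $L$ is large.

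The remaining region is compact, so its integral is at most $N^{o(1)}$ times the supremum of the integrand. Take points $u_N$ at which the integrand is at least half of that supremum. Pass to a subsequence on which the chart is fixed, $u_N\to u$ and $w_N\to w$. Then $w_i=0$ whenever $u_i>0$. There are three cases.

- If $k(u)<1$, then $r\to\infty$ and the left side of (A.7) tends to $-\infty$.
- If $k(u)>1$, then $r\to0$ and it tends to $0$.
- If $k(u)=1$, its upper limit is at most $\sigma_u(z)$.

Since $\tilde K\asymp N^{-\tilde k(u_N)}$, the constraint on $\tilde K$ passes to the stated constraint on $\tilde k(u)$. This proves both upper bounds.

For the lower bound, suppose first that $k(v)=1$. Let $w^\circ$ attain $\sigma_v(z)$, and put $r^\circ=\zeta^z(w^\circ)_+/\{2\kappa(w^\circ)\}$. Set $w_{N,i}=N^{-v_i}$ if $v_i>0$, and $w_{N,i}=\max(w_i^\circ,1/\log N)$ otherwise. Multiply one coordinate with $a_iv_i>0$ by a factor $N^{o(1)}$, chosen so that $r=\max(r^\circ,1/\log N)$. If $k(v)>1$, simply set $w_{N,i}=N^{-v_i}$ for all $i$.

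In both cases, the box $\prod_i[(1-1/\log N)w_{N,i},\,w_{N,i}]$ has measure $N^{-A(v)+o(1)}$. Uniformly on this box, $L_N=N^{\sigma_v(z)+o(1)}$ and $\tilde K=N^{-\tilde k(v)+o(1)}$. □

**Lemma A4.** *Let $G_N\ge0$ be a function of the current data that is bounded by a fixed power of $N$, and let $u(z)\in[0,\infty]$.*

*(a) Suppose that, for every $z$, $G_N\le N^{-u(z)+o(1)}$ along every sequence with $\zeta_N\to\zeta^z$. Then $\mathrm EG_N\le N^{-\inf_z\{\|z\|^2/2+u(z)\}+o(1)}$.*

*(b) Suppose that, for a given $z$, $G_N\ge N^{-u(z)-o(1)}$ along every such sequence. Then $\mathrm EG_N\ge N^{-\|z\|^2/2-u(z)-o(1)}$.*

*Proof.* We use the moderate deviation principle in a separable Banach space (Ledoux (1992); see also de Acosta (1992)). Let $X_i$ be i.i.d. and centered, with $\mathrm Ee^{t\|X_1\|}<\infty$ for all $t$. Suppose that $(N\log N)^{-1/2}\sum_{i\le N}X_i\to0$ in probability. Then these normalized sums satisfy the large deviation principle with speed $\log N$ and rate

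$$I(\zeta)=\min\{\mathrm Ez^2/2:\mathrm E[zX_1]=\zeta\},$$

and $I$ has compact level sets. By Lemma A1 and (A.2), this applies to $\zeta_N$.

An exponent bound that holds along every sequence converging to $\zeta^z$ also holds, up to any error $\eta>0$, on some ball around $\zeta^z$ for all large $N$. Otherwise a diagonal sequence would violate it. Part (b) now follows from the large deviation lower bound for this ball.

For (a), fix $L$. Represent each point of $\{I\le L\}$ as $\zeta^z$ with $\|z\|^2/2=I(\zeta^z)$. Around it, choose an open ball on which $G_N\le N^{-\min(u(z),L)+\eta}$ for large $N$, and on whose closure $I\ge I(\zeta^z)-\eta$. Finitely many of these balls cover $\{I\le L\}$, and the complement of their union has probability at most $N^{-L+o(1)}$. Apply the large deviation upper bound to each ball, and then let $L\to\infty$ and $\eta\to0$. □

For any probability measure $\Pi$ on $\Theta$, put $G(\Pi)=\mathrm{KL}(q_*^M\|\int q_\theta^M\,d\Pi)$. By convexity, $G(\Pi)\le M\max\tilde K$. The risk $R_\pi$ is the expectation of $G$ at the posterior.

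**Lemma A5.** *Let $M$ be bounded by a power of $N$.*

*(a) Fix $C_0>0$ and put $\Theta_N=\{M\tilde K\le C_0\}$. If $\Pi(\Theta_N)>0$, then, with $i=1$,*

$$G(\Pi)\le-\log\Pi(\Theta_N)+C(\log N)^2\big\{\mathrm E_\Pi[(M\tilde K)^{i/2}\mid\Theta_N]\big\}^2+\delta_N.$$

*If the problem is symmetric and $\Pi$ is invariant under $\iota$, this holds with $i=2$.*

*(b) There are functions $e_1,\dots,e_J$ of $y$, with $|e_j|\le1$ and $\mathrm Ee_j=0$, such that $\psi_j(\theta)=\mathrm E_{q_\theta}e_j$ satisfy $\max_j|\psi_j|\asymp\tilde K^{1/2}$ on $\Theta$. For any such list and any $\eta>0$, put $F=\{\sqrt M\max_j|\psi_j|>2N^\eta\}$. Then*

$$\Pi(F)\le4G(\Pi)+\delta_N,\tag{A.8}$$

$$\big|\mathrm E_\Pi[\sqrt M\psi_j;F^c]\big|\le CN^\eta G(\Pi)^{1/2}+\delta_N,\tag{A.9}$$

$$\mathrm E_\Pi[(M-1)\tilde K;F^c]\le CN^{2\eta}G(\Pi)^{1/2}+\delta_N.\tag{A.10}$$

*Proof.* (a) We have $G(\Pi)\le-\log\Pi(\Theta_N)+G(\Pi(\cdot\mid\Theta_N))$, so we may assume that $\Pi(\Theta_N)=1$.

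For fixed real $t$, the quantity $|e^{t\tilde\ell}-1-t(e^{\tilde\ell}-1)|$ is at most $C\tilde\ell^2e^{(|t|+1)|\tilde\ell|}$. By Lemma A1, $\mathrm Ee^{t\tilde\ell}=1+O(\tilde K)$. Taking $t=2$ and $t=-1$ gives, on $\Theta_N$,

$$\mathrm E(\tilde L_M-1)^2\le CM\tilde K,\qquad\mathrm E\tilde L_M^{-1}\le C.$$

Put $\Lambda=\int\tilde L_M\,d\Pi$. Minkowski's and Jensen's inequalities give

$$\{\mathrm E(\Lambda-1)^2\}^{1/2}\le C\,\mathrm E_\Pi(M\tilde K)^{1/2},\qquad\mathrm E\Lambda^{-1}\le C.$$

For $T\ge1$, considering the cases $\Lambda\ge e^{-T}$ and $\Lambda<e^{-T}$ gives

$$-\log\Lambda+\Lambda-1\le4T(\Lambda-1)^2+2e^{-T/2}\Lambda^{-1}.$$

Take expectations, with $T=(\log N)^2$. This proves the bound with $i=1$.

In the symmetric case, replace $\tilde L_M(\theta)$ by $\{\tilde L_M(\theta)+\tilde L_M(\iota\theta)\}/2$ before applying Minkowski's inequality. The variance of this average is $\cosh(M|\mu(\theta)|^2)-1$, which is at most $C(M\tilde K)^2$ on $\Theta_N$.

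(b) In each chart, $(e^{\tilde\ell}-1)/w^b$ extends to a continuous map from $[0,1]^d$ to the nonzero mean-zero elements of $L^2(q_*)$. Each such element has nonzero inner product with some bounded mean-zero function. By compactness, finitely many of these functions give $\max_j|\psi_j|\ge c\tilde K^{1/2}$. Pinsker's inequality gives the reverse bound.

Let $Q_*=q_*^M$ and $Q_\Pi=\int q_\theta^M\,d\Pi$, and put $H^2=\int(\sqrt{Q_*}-\sqrt{Q_\Pi})^2$. Then $H^2\le\min\{G(\Pi),2\}$. Put $S_j=M^{-1/2}\sum_ne_j(y_n)$. By Hoeffding's inequality, uniformly in $\theta$,

$$q_\theta^M\big(|S_j-\sqrt M\psi_j(\theta)|>N^\eta\big)\le\delta_N.$$

The event $\mathcal A=\{\max_j|S_j|>N^\eta\}$ thus has probability at most $\delta_N$ under $Q_*$. For large $N$, it has probability at least $1/2$ under each $\theta\in F$. Since $H^2\ge Q_\Pi(\mathcal A)/2-Q_*(\mathcal A)$, we obtain $\Pi(F)\le4H^2+\delta_N$, which proves (A.8).

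Truncate $S_j$ at $\pm3N^\eta$. For $\theta\notin F$, including $\theta^*$, the truncated statistic has mean $\sqrt M\psi_j(\theta)$ up to $\delta_N$. Its means under $Q_\Pi$ and $Q_*$ differ by at most $6N^\eta H$. The part of $\Pi$ on $F$ contributes at most $3N^\eta\Pi(F)\le CN^\eta H+\delta_N$. This proves (A.9).

For (A.10), repeat this argument with $S_j^2-M^{-1}\sum_ne_j(y_n)^2$, truncated at $\pm10N^{2\eta}$. Before truncation its mean is $(M-1)\psi_j^2$. Summing over $j$ completes the proof. □

*Proof of Theorem 2.* We begin with the upper bounds. Take $i=1$ in general and $i=2$ in the symmetric case, where the posterior is invariant under $\iota$. In Lemma A5(a), choose $C_0=1$ if $s>0$. If $s=0$, choose $C_0=M\max\tilde K$, so that $\Theta_N=\Theta$.

Consider a sequence with $\zeta_N\to\zeta^z$. Applying (A.6) to a scale with $\tilde k(v)>s$ gives $-\log\Pi(\Theta_N)=O(\log N)$. Treating the cases $\Pi(\Theta_N)\ge1/2$ and $\Pi(\Theta_N)<1/2$ separately, we obtain

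$$G(\Pi)\le C(\log N)^2\Big[\Pi(\Theta_N^c)+\big\{\mathrm E_\Pi[(M\tilde K)^{i/2};\Theta_N]\big\}^2\Big]+\delta_N.$$

By (A.4) and (A.5), $G(\Pi)\le N^{-u(z)+o(1)}$, where

$$u(z)=\min\Big[\inf_{\tilde k(v)\le s}D_v(z),\ \inf_{\tilde k(v)\ge s}\{2D_v(z)+i(\tilde k(v)-s)\}\Big].$$

The first infimum is absent when $s=0$.

Lemma A4(a) and (3.1) give the exponent (3.2), except that the first infimum is over $\tilde k(v)\le s$. If $s>0$ is not exceptional, a chart that contains a scale with $\tilde k=s$ also contains one with $\tilde k<s$. Taking convex combinations of the two shows that the infima over $\tilde k\le s$ and $\tilde k<s$ agree. This proves all the upper bounds.

For the lower bounds, fix $v$ and $z$, and consider a sequence with $\zeta_N\to\zeta^z$.

Suppose that $\tilde k(v)<s$. For $\eta<(s-\tilde k(v))/4$ and large $N$, we have $B_{v,\eta}\subset F$. By (A.6) and (A.8), $G(\Pi)\ge N^{-D_v(z)-o(1)}$. Lemma A4(b) and (3.1) give, for every prior,

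$$R_\pi\ge N^{-\{A(v)-\lambda\}-o(1)}.\tag{A.11}$$

Suppose next that $\tilde k(v)\ge s$. For any $\eta>0$ and large $N$, we have $B_{v,\eta}\subset F^c$. If $M\ge2$, then (A.6) and (A.10) give

$$G(\Pi)\ge N^{-2D_v(z)-2(\tilde k(v)-s)-6\eta-o(1)}.$$

Apply Lemma A4(b), optimize over $z$ and $v$, and let $\eta\to0$. Together with (A.11), this proves the lower bounds in (i) and (iv).

For (ii), let $\Pi_j$ be the posterior of $\pi_j$, and put $c_j=\mathrm E_{\Pi_0}(1+\epsilon\operatorname{sign}\psi_j)\le2$. Then

$$c_j\,\mathrm E_{\Pi_j}[\psi_j;F^c]-\mathrm E_{\Pi_0}[\psi_j;F^c]=\epsilon\,\mathrm E_{\Pi_0}[|\psi_j|;F^c].$$

Summing over $j$ and using (A.9), we obtain

$$\mathrm E_{\Pi_0}[(M\tilde K)^{1/2};F^c]\le CN^\eta\Big\{\sum_{j=0}^JG(\Pi_j)\Big\}^{1/2}+\delta_N.\tag{A.12}$$

For $\tilde k(v)\ge s$, (A.6) now gives

$$\sum_{j=0}^JG(\Pi_j)\ge N^{-2D_v(z)-(\tilde k(v)-s)-3\eta-o(1)}.$$

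Lemma A4(b) and (A.11) yield $\sum_jR_{\pi_j}\ge N^{-\alpha_1(s)-o(1)}$, which proves (ii).

For (iii), add the one-sided function $e$, rescaled so that $|e|\le1$, to the list in Lemma A5(b). Then (A.9) gives (A.12) directly, with $G(\Pi_0)$ in place of the sum, and the same argument applies. None of the lower bounds used the condition that $s$ is not exceptional. □
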